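# SHARP TAIL CONDITIONS FOR THE LARGEST EIGENVALUE OF SAMPLE CORRELATION MATRICES WITH DEPENDENT COORDINATES

Claude

*Autonomous unpublished manuscript*

This paper studies the largest eigenvalue of the sample correlation matrix of $n$ observations $\mathbf G\mathbf x_j$ in dimension $p\sim\rho n$. The entries of the $\mathbf x_j$ are i.i.d. and real, with mean zero and variance one. The matrix $\mathbf G$ has unit rows, bounded norm and a limiting singular value distribution. Yin and Ma (2022) excluded outlying eigenvalues under a finite fourth moment, and we determine how far this assumption can be weakened at the upper edge. We first prove a lower bound valid for every $\mathbf G$: convergence to the edge in probability forces tails of order $o(t^{-2-2/k})$ with $k=\lfloor\sqrt\rho\rfloor+2$. Thus no mixing matrix tolerates heavier tails than the identity. For tails satisfying a doubling condition, we then give an explicit necessary and sufficient condition for every $\mathbf G$. For circulant moving averages and first-order autoregressions, we obtain the exact condition without any regularity of the tails. In the autoregressive case the critical exponent is 4, however weak the dependence, and for tail index in $(2,4)$ the largest eigenvalue grows like an explicit multiple of $\log n$.

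*MSC2020 subject classifications.* Primary 60B20; secondary 62H10.

*Key words and phrases.* Sample correlation matrix, largest eigenvalue, heavy tails, phase transition.

## 1. Introduction

Sample correlations are bounded whatever the data. One may therefore hope that the spectrum of a sample correlation matrix needs fewer moments than that of a sample covariance matrix. We measure this gain for the largest eigenvalue when the coordinates are dependent.

We use the linear model of Yin and Ma (2022), with real entries. Let $\mathbf X_n=(\mathbf x_1,\dots,\mathbf x_n)=(x_{lj})$ be the $p\times n$ corner of an infinite array of independent copies of a variable $\xi$. The observations are $\mathbf G_n\mathbf x_j$, where $\mathbf G_n=(g_{kl})$ is a nonrandom $p\times p$ matrix. Correlations ignore scale, so we take its rows $\mathbf g_k'$ to be unit vectors. For a nonnegative definite $\mathbf A$, put

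$$\operatorname{Corr}(\mathbf A)=[\operatorname{Diag}(\mathbf A)]^{-1/2}\mathbf A[\operatorname{Diag}(\mathbf A)]^{-1/2},$$

with the convention $0^{-1/2}=0$. The population and sample correlation matrices are

$$\mathbf R_n=\mathbf G_n\mathbf G_n',\qquad \widehat{\mathbf R}_n=\operatorname{Corr}\big(n^{-1}\mathbf G_n\mathbf X_n\mathbf X_n'\mathbf G_n'\big).$$

Write $F^{\mathbf A}$ for the empirical spectral distribution (ESD) of $\mathbf A$. Suppose that $p/n\to\rho$ and $F^{\mathbf R_n}\to H$. Let $\lambda_+$ be the right endpoint of the support of the generalized Marčenko–Pastur law $F^{\rho,H}$.

**DEFINITION 1.1.** The model has the *edge property* if $\lambda_{\max}(\widehat{\mathbf R}_n)\to\lambda_+$ in probability.

The obstruction to this property is as follows. The $l$th column of $\mathbf G_n$ passes a very large entry $x_{lj}$ to several coordinates of the $j$th observation. After normalization, these coordinates are almost perfectly correlated, and $q$ of them act as a population spike of size $q$. The next definition measures how many coordinates a column can reach.

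**DEFINITION 1.2.** For $\mathbf z\in\mathbb R^p$ and $r\ge1$, let $\omega_r(\mathbf z)$ be the Euclidean norm of $\mathbf z$ after its $r-1$ coordinates of largest modulus are deleted. Equivalently, it is the distance from $\mathbf z$ to the vectors with fewer than $r$ nonzero coordinates.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $e_l$ for the coordinate vectors. We set $\bar F(t)=\mathrm P(|\xi|>t)$. The letter $\mathbf Z$ always denotes a $p\times n$ matrix of independent $N(0,1/n)$ variables, independent of everything else. The index $n$ is often dropped.

Section 2 reviews earlier work and lists the contributions. Section 3 states the theorems, Section 4 applies them to standard models, and Section 5 contains the proofs.

## 2. Existing results and new contributions

### 2.1. Background and existing results

Let $H\ne\delta_0$ be a compactly supported law on $[0,\infty)$, and let $h$ be the right endpoint of its support. Define

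$$\psi(x)=x+\rho\int\frac{tx}{x-t}\,dH(t)\quad(x>h),\qquad \ell_c=\inf\Big\{x>h:\rho\int\frac{t^2\,dH(t)}{(x-t)^2}<1\Big\}.$$

The function $\psi$ is convex, and it is strictly increasing on $(\ell_c,\infty)$. The three parts of the following lemma come from Silverstein (1995), Silverstein and Choi (1995), and Bai and Silverstein (1998), respectively.

**LEMMA 2.1.** *Let $p/n\to\rho\in(0,\infty)$, and let $\mathbf T_n$ be nonrandom and nonnegative definite with $F^{\mathbf T_n}\to H$.*

(1) *The ESDs of $\mathbf T_n^{1/2}\mathbf Z\mathbf Z'\mathbf T_n^{1/2}$ and $\mathbf Z'\mathbf T_n\mathbf Z$ converge in probability to nonrandom laws $F^{\rho,H}$ and $\underline F$.*

(2) *Both supports have right endpoint $\lambda_+=\inf_{x>h}\psi(x)$. For $x>\ell_c$, we have $\int(\psi(x)-y)^{-1}d\underline F(y)=1/x$.*

(3) *Suppose that $\|\mathbf T_n\|$ is bounded. Let $[a,b]\subset(0,\infty)$ lie in an open interval that misses the supports of $F^{\rho,H}$ and of $F^{p/n,F^{\mathbf T_n}}$ for all large $n$. Then, with probability tending to one, $\mathbf Z'\mathbf T_n\mathbf Z$ has no eigenvalue in $[a,b]$.*

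Put $\Psi(\ell)=\lambda_+$ for $\ell\le\ell_c$ and $\Psi(\ell)=\psi(\ell)$ for $\ell>\ell_c$. This function is continuous and nondecreasing, with $\Psi(\ell)\ge\ell$ and $\Psi(\ell)/\ell\to1$ as $\ell\to\infty$. It gives the sample eigenvalue produced by a population spike $\ell$; see Bai and Yao (2012).

For sample covariance matrices, a finite fourth moment is necessary for the largest eigenvalue to stay bounded almost surely (Bai, Silverstein and Yin (1988)). For sample correlation matrices with $\mathbf G=\mathbf I$, Jiang (2004) proved the edge property under a fourth moment. El Karoui (2009) treated general $\mathbf G$ under a slightly stronger condition. Yin and Ma (2022, Theorem 3.2 and (31)) and Heiny (2022) reduced that condition to $\mathrm E\xi^4<\infty$, which gives the edge property whenever $\|\mathbf R_n\|\to h$. These proofs replace all sample variances by their expectations. As Heiny notes, this step fails without a fourth moment.

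With an infinite fourth moment, Dörnemann and Heiny (2022) found the limiting ESD for sparse symmetric $\mathbf G$. For $\mathbf G=\mathbf I$, Heiny and Mikosch (2018) gave a sufficient condition for convergence of the extreme eigenvalues.

The closest work is Li, Lin, Liu, Xie and Zhao (2026), which also concerns $\mathbf G=\mathbf I$. They discovered that outliers come from several large entries in one observation. They proved the edge property under the condition

$$t^{2+2/k}\bar F(t)\to0\quad(t\to\infty)\tag{$T_k$}$$

with $k=\lfloor\sqrt\rho\rfloor+2$, and they found a staircase of limits for heavier tails. They also obtained critical limit laws and results for the smallest eigenvalue, which we do not consider.

### 2.2. Our contributions

(1): Under $2+\delta$ moments, we show that $\lambda_{\max}(\widehat{\mathbf R}_n)$ behaves to first order as it would for a Gaussian sample with an explicit random correlation matrix. No sparsity or other structure of $\mathbf G$ is required.

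(2): We prove that the sufficient condition of Li et al. (2026) for $\mathbf G=\mathbf I$ is necessary for every $\mathbf G$. For doubling tails, we characterize the edge property for every $\mathbf G$.

(3): For matrices whose columns have a common width, we find the exact tail condition and, for finite width, the staircase of limits. Width one recovers Theorems 1.1 and 1.2 of Li et al. (2026). For infinite width, the fourth moment assumed by Yin and Ma is necessary even for almost sure boundedness.

## 3. Main theorems

The following three assumptions are in force throughout.

(C1) [*Distribution*]: $\xi$ is real, $\mathrm E\xi=0$ and $\mathrm E\xi^2=1$.

(C2) [*Dimension*]: $p/n\to\rho\in(0,\infty)$.

(C3) [*Mixing matrix*]: $\mathbf G_n$ is real with unit rows, $\|\mathbf G_n\|\le K$, and $F^{\mathbf R_n}\to H$.

Two further conditions are used only where stated.

(M) [*Moment*]: $\mathrm E|\xi|^{2+\delta}<\infty$ for some $\delta>0$.

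(D) [*Doubling*]: $\bar F(2t)\ge c\bar F(t)$ for some $c>0$ and all large $t$.

**REMARK 3.1.** By (C3), $H$ has mean one, so $\ell_c\ge h\ge1$. Condition (M) holds if and only if $(T_k)$ holds for some $k$. Every regularly varying tail satisfies (D). Symmetry of $\xi$ is never assumed.

Let $\tau=\sqrt n/\log^3n$, and define

$$\mathbf B=(b_{lj})=n^{-1/2}\big(x_{lj}I(|x_{lj}|>\tau)\big),\qquad \widetilde{\mathbf R}_n=\operatorname{Corr}\big(\mathbf G(\mathbf I+\mathbf B\mathbf B')\mathbf G'\big).$$

When $\mathbf G=\mathbf I$, the collision matrices of Li et al. (2026) appear as blocks of $\widetilde{\mathbf R}_n$.

**THEOREM 3.1 (Reduction to the large entries).** *Under* (C1)–(C3) *and* (M),

$$\lambda_{\max}(\widehat{\mathbf R}_n)\big/\Psi(\|\widetilde{\mathbf R}_n\|)\to1\quad\text{in probability}.$$

To estimate $\|\widetilde{\mathbf R}_n\|$, define for $t>0$ and integers $r,q\ge1$

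$$\mu_{n,r}(t)=\sum_{l=1}^p\mathrm P\big(|\xi|\,\omega_r(\mathbf Ge_l)>t\sqrt n\big),\qquad \Lambda_{n,q}(t)=n\max_{r_1+\dots+r_m=q}\ \prod_{i=1}^m\mu_{n,r_i}(t).$$

The maximum is over all $m\ge1$ and all positive integers $r_i$. Informally, $\Lambda_{n,q}$ counts the observations whose large entries together reach $q$ coordinates.

**THEOREM 3.2 (Integer levels).** *Assume* (C1)–(C3) *and* (M). *Fix an integer $q\ge1$ and $\varepsilon>0$.*

(1) *If $\Lambda_{n,q+1}(t)\to0$ for every $t$, then $\lambda_{\max}(\widehat{\mathbf R}_n)\le\Psi(\max\{q,\|\mathbf R_n\|\})+o_p(1)$.*

(2) *If $\limsup_n\Lambda_{n,q}(t)>0$ for every $t$, then $\limsup_n\mathrm P(\lambda_{\max}(\widehat{\mathbf R}_n)>\Psi(q)-\varepsilon)>0$.*

(3) *If $\Lambda_{n,q}(t)\to\infty$ for every $t$, then the probability in* (2) *tends to one.*

*Without* (M), *parts* (2) *and* (3) *hold with $q$ in place of $\Psi(q)$.*

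The next theorem limits any possible weakening of the fourth moment condition.

**THEOREM 3.3 (Lower bound for every mixing matrix).** *Under* (C1)–(C3), *the edge property implies $(T_k)$ with*

$$k=\big\lfloor\ell_c/\lceil h\rceil\big\rfloor+1\le\big\lfloor\sqrt{\rho/h}\big\rfloor+2\le\lfloor\sqrt\rho\rfloor+2.$$

*In particular, it implies $t^3\bar F(t)\to0$ when $\rho<h$. Conversely, $(T_1)$ and $\limsup\|\mathbf R_n\|\le\ell_c$ together imply the edge property.*

**THEOREM 3.4 (Necessary and sufficient condition).** *Under* (C1)–(C3) *and* (D), *the edge property holds if and only if*

$$\limsup_n\|\mathbf R_n\|\le\ell_c\qquad\text{and}\qquad\Lambda_{n,\lfloor\ell_c\rfloor+1}(1)\to0.$$

Condition (D) can be dropped when the columns are alike. Consider the condition

$$\#\{l:\omega_r(\mathbf G_ne_l)\ge\eta\}\ge\eta p\quad\text{for some }\eta>0\text{ and all large }n.\tag{$W_r$}$$

We say that $(\mathbf G_n)$ has *width* $s<\infty$ if $(W_s)$ holds and every column has at most $s$ nonzero entries. It has *width* $\infty$ if $(W_r)$ holds for every $r$.

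**THEOREM 3.5 (Matrices of given width).** *Assume* (C1)–(C3), *and let $(\mathbf G_n)$ have width $s\le\infty$.*

(1) *Suppose that $\limsup\|\mathbf R_n\|\le\ell_c$. Then the edge property is equivalent to $(T_k)$ with $k=\lfloor\ell_c/s\rfloor+1$.*

(2) *Suppose that $s<\infty$ and that, for an integer $m\ge1$, $t^{2+2/m}\bar F(t)\to\infty$ while $(T_{m+1})$ holds. Then $\lambda_{\max}(\widehat{\mathbf R}_n)\to\Psi(ms)$ in probability.*

(3) *If $s=\infty$ and $\mathrm E\xi^4=\infty$, then $\limsup_n\lambda_{\max}(\widehat{\mathbf R}_n)=\infty$ almost surely.*

**REMARK 3.2.** The threshold is not a function of $\mathbf R_n$. Let $\rho<1$ and $p$ be even, and let $\mathbf G$ be a direct sum of planar rotations through the angle $n^{-\beta}$, $\beta\ge0$. Then $\mathbf R=\mathbf I$ and $\ell_c=1+\sqrt\rho<2$. If $\bar F(t)\sim ct^{-\alpha}$ with $\alpha>2$, then

$$\Lambda_{n,2}(1)\asymp\max\{n^{3-\alpha},\,n^{2-\alpha(1/2+\beta)}\}.$$

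The edge property therefore holds exactly when $\alpha>\max\{3,4/(1+2\beta)\}$. Every critical exponent in the interval $[3,4]$ allowed by Theorem 3.3 occurs.

## 4. An application to moving averages and autoregressions

Let $\mathbf G$ be circulant with first column $(c_0,\dots,c_d,0,\dots,0)'$, where the $c_a$ are fixed and $\sum c_a^2=1$. Then $H$ is the law of $|\sum_ac_ae^{\mathrm iaU}|^2$ for $U$ uniform on $[0,2\pi]$, and $\|\mathbf R\|\le h$. The width is the number of nonzero coefficients, so Theorem 3.5 gives the exact tail condition.

Weak dependence can be more harmful than strong dependence. For the coefficients $(1,-1)/\sqrt2$ we have $s=h=2$, so $t^3\bar F(t)\to0$ suffices for every $\rho$. Now take $\rho<1$ and the coefficients $(\cos\theta,\sin\theta)$, with $\theta\ne0$ small and fixed. By (9) below, $\ell_c<2=s$, so $t^4\bar F(t)\to0$ is necessary.

For a first-order autoregression, fix $0<|\phi|<1$ and let $\mathbf G$ be the Cholesky factor of $\mathbf R=(\phi^{|k-l|})$. Its nonzero entries are

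$$g_{k1}=\phi^{k-1},\qquad g_{kl}=\sqrt{1-\phi^2}\,\phi^{k-l}\quad(2\le l\le k).$$

Szegő's theorem gives (C3), and $\|\mathbf R\|\le h=(1+|\phi|)/(1-|\phi|)$.

**THEOREM 4.1.** *For this autoregression, under* (C1) *and* (C2), *the edge property holds if and only if $t^4\bar F(t)\to0$. If $\bar F(t)=t^{-\alpha+o(1)}$ with $2<\alpha<4$, then*

$$\frac{\lambda_{\max}(\widehat{\mathbf R}_n)}{\log n}\to\frac{4-\alpha}{2\alpha\log(1/|\phi|)}\quad\text{in probability}.$$

By contrast, when $\phi=0$ the largest eigenvalue is bounded in probability for every $\alpha>2$.

## 5. Proof of the main theorems

Section 5.1 collects the lemmas, and Sections 5.2–5.7 prove the theorems in order.

### 5.1. Notation and primary lemmas

Put $\mathbf y_j=n^{-1/2}\mathbf G\mathbf x_j$ and $\mathbf v_j=\mathbf G\mathbf Be_j$. Let $\mathbf D$ and $\widetilde{\mathbf D}$ be the diagonal matrices with entries

$$d_k=\sum_jy_{kj}^2,\qquad\tilde d_k=1+\sum_jv_{kj}^2.$$

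We use two elementary facts. First,

$$\|\operatorname{Corr}(\mathbf A)\|=\min\{c\ge0:\mathbf u'\mathbf A\mathbf u\le c\,\mathbf u'\operatorname{Diag}(\mathbf A)\mathbf u\text{ for all }\mathbf u\}.\tag{1}$$

Second, if $\mathbf z$ has at most $q$ nonzero coordinates, the Cauchy–Schwarz inequality gives

$$(\mathbf u'\mathbf z)^2\le q\sum_ku_k^2z_k^2.\tag{2}$$

Summing (2) over columns shows that a matrix with rows of length at most one, and at most $q$ nonzero entries per column, has squared norm at most $q$.

**LEMMA 5.1** (Spectrum universality; Brailovskaya and van Handel (2024)). *Let $\mathbf M=\mathbf M_0+\sum_i\mathbf M_i$ be a self-adjoint $d\times d$ matrix. Here $\mathbf M_0$ is nonrandom, and the $\mathbf M_i$ are independent, centered and self-adjoint with $\|\mathbf M_i\|\le L$. Put*

$$\sigma^2=\|\mathrm E(\mathbf M-\mathbf M_0)^2\|,\qquad\sigma_*^2=\sup_{|\mathbf u|=|\mathbf w|=1}\mathrm E|\langle\mathbf u,(\mathbf M-\mathbf M_0)\mathbf w\rangle|^2.$$

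*Let $\mathbf N$ be an independent Gaussian matrix whose entries have the same means and covariances as those of $\mathbf M$. For $t\ge0$, with probability at least $1-de^{-t}$, the Hausdorff distance between the two spectra is at most a universal constant times*

$$\sigma_*t^{1/2}+L^{1/3}\sigma^{2/3}t^{2/3}+Lt.$$

**LEMMA 5.2** (Matrix Chernoff bound; Tropp (2012)). *Let $\mathbf M_j$ be independent nonnegative definite $p\times p$ matrices with $\|\mathbf M_j\|\le L$ and $\|\sum\mathrm E\mathbf M_j\|\le\mu$. Then, for $x\ge\mu$,*

$$\mathrm P\Big(\Big\|\sum\mathbf M_j\Big\|\ge x\Big)\le p\,(e\mu/x)^{x/L}.$$

The next lemma is proved in the Appendix.

**LEMMA 5.3.** *Under* (M), *the following hold.*

(1) *With probability tending to one, each row and column of $\mathbf B$ has at most $m_0=\lceil3/\delta\rceil$ nonzero entries. Also, $\operatorname{rank}\mathbf B=o_p(n)$.*

(2) *$\|\mathrm E\sum_j\mathbf v_j\mathbf v_j'\|\le n^{-\delta/3}$ for large $n$.*

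(3) *On an enlarged probability space, $n^{-1/2}\mathbf X=a_n\mathbf W+\mathbf B+\boldsymbol\Delta$ with $a_n\to1$ and $\|\boldsymbol\Delta\|=o_p(1)$. The matrix $\mathbf W$ is independent of $\mathbf B$. Its entries are i.i.d. and centered, have variance $1/n$, and are bounded by $3\log^{-3}n$.*

We also use a standard fact from Davidson and Szarek (2001). An $r\times n$ matrix of independent $N(0,1/n)$ variables has norm $O_p(1)$ when $r=O(n)$. When $r=o(n)$, all its $r$ singular values tend to one uniformly, in probability.

The following version of the spiked model limit allows $o(n)$ spikes of any size.

**LEMMA 5.4.** *In the setting of Lemma* 2.1, *$\|\mathbf Z'\mathbf T_n\mathbf Z\|/\Psi(\|\mathbf T_n\|)\to1$ in probability.*

**PROOF.** By rotation invariance, take $\mathbf T_n$ diagonal with its largest entry first. Passing to a subsequence, assume that $\|\mathbf T_n\|\to\ell\in[h,\infty]$. Write

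$$\mathbf Z'\mathbf T_n\mathbf Z=\|\mathbf T_n\|\mathbf z\mathbf z'+\mathbf M,$$

where $\mathbf z'$ is the first row of $\mathbf Z$. The matrix $\mathbf M$ is nonnegative definite and independent of $\mathbf z$.

Suppose that $\ell=\infty$. The lower bound follows from $|\mathbf z|\to1$. For the upper bound, the $o(n)$ entries of $\mathbf T_n$ above $h+1$ contribute at most $(1+o_p(1))\|\mathbf T_n\|$ to the norm. The other entries contribute $O_p(1)$.

Suppose now that $\ell<\infty$, and let $\psi_n$ be the function $\psi$ for the pair $(p/n,F^{\mathbf T_n})$. For $x>\max\{\ell,\ell_c\}$ and large $n$, the support of $F^{p/n,F^{\mathbf T_n}}$ lies below $\psi_n(x)$, and $\psi_n(x)\to\psi(x)$. The norm is $O_p(1)$, so Lemma 2.1(3) bounds it by $\psi(x)+o_p(1)$. Letting $x$ decrease gives the upper bound $\Psi(\ell)$.

The lower bound $\lambda_+$ follows from Lemma 2.1(1). If $\ell>\ell_c$, take $x\in(\ell_c,\ell)$. Obtain $\mathbf M_1\le\mathbf M$ by lowering to $\lambda_+$ all eigenvalues that exceed $\lambda_+$. The ESD of $\mathbf M_1$ tends to $\underline F$, so

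$$\|\mathbf T_n\|\,\mathbf z'(\psi(x)\mathbf I-\mathbf M_1)^{-1}\mathbf z\to\ell/x>1\quad\text{in probability}.$$

Hence $\|\mathbf T_n\|\mathbf z\mathbf z'+\mathbf M_1$ has an eigenvalue above $\psi(x)$ with probability tending to one. Let $x\uparrow\ell$. □

The last two lemmas supply the upper and lower bounds for correlation matrices.

**LEMMA 5.5.** *Assume* (M). *Let $q_n\le\log^2n$ be positive integers with $\max_j\omega_{q_n+1}(\mathbf v_j)=o_p(1)$. Then*

$$\|\widetilde{\mathbf R}\|^{1/2}\le\max\{q_n,\|\mathbf R\|\}^{1/2}+o_p(1).$$

**PROOF.** Write $\mathbf v_j=\mathbf h_j+\mathbf t_j$, where $\mathbf h_j$ keeps the $q_n$ coordinates of largest modulus, with ties broken by index. Let $\mathbf E=(\mathbf t_1,\dots,\mathbf t_n)$. By the triangle inequality and (2),

$$\Big(\mathbf u'\mathbf R\mathbf u+\sum_j(\mathbf u'\mathbf v_j)^2\Big)^{1/2}\le\big(\max\{q_n,\|\mathbf R\|\}\,\mathbf u'\widetilde{\mathbf D}\mathbf u\big)^{1/2}+\|\mathbf E\|\,|\mathbf u|.$$

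Since $\widetilde{\mathbf D}\ge\mathbf I$, by (1) it suffices to show that $\|\mathbf E\|=o_p(1)$.

Again by (2),

$$(\mathbf u'\mathbf t_j)^2\le2(\mathbf u'\mathbf v_j)^2+2q_n\sum_ku_k^2v_{kj}^2.$$

Lemma 5.3(2) then gives $\|\sum\mathrm E\mathbf t_j\mathbf t_j'\|\le2(q_n+1)n^{-\delta/3}\le n^{-\delta/4}$ for large $n$. Fix $\varepsilon>0$ and put $L=\varepsilon\delta/8$. Apply Lemma 5.2 to the independent matrices $\mathbf t_j\mathbf t_j'I(|\mathbf t_j|^2\le L)$ to obtain

$$\mathrm P(\|\mathbf E\|^2\ge\varepsilon)\le\mathrm P\big(\max_j|\mathbf t_j|^2>L\big)+p\,(en^{-\delta/4}/\varepsilon)^{8/\delta}\to0.\qquad\square$$

For $M>2$, define

$$N_M(\mathbf z)=\sum_k\frac{z_k^2}{M+z_k^2}.$$

Let $I_j=\{l:x_{lj}^2>2p\}$. For $L>0$, which may depend on $n$, let $\mathcal E_{n,j}$ be the event

$$\sum_{l\notin I_j}x_{lj}^2\le2p\qquad\text{and}\qquad N_M\Big(n^{-1/2}\sum_{l\in I_j}x_{lj}\mathbf Ge_l\Big)\ge L.$$

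**LEMMA 5.6.** *Put $\nu=n\mathrm P(\mathcal E_{n,1})$, and let $\mathcal A_n$ be the event*

$$\|\widehat{\mathbf R}\|^{1/2}\ge L^{1/2}-K\sqrt{2p/(nM)}.$$

*For large $n$,*

$$\mathrm P(\mathcal A_n\cap\mathcal E_{n,j})\ge(1-2/M)\,\mathrm P(\mathcal E_{n,j}),\qquad\mathrm P(\mathcal A_n)\ge(1-2/M)^2\frac{\nu}{1+\nu}.\tag{3}$$

*Under* (M), *the same holds with $\widetilde{\mathbf R}$ in place of $\widehat{\mathbf R}$.*

**PROOF.** For $\widehat{\mathbf R}$, take $\mathbf w=\mathbf y_j$ and $f_k=d_k-w_k^2$. For $\widetilde{\mathbf R}$, take $\mathbf w=\mathbf v_j$ and $f_k=\tilde d_k-w_k^2$. In both cases $(f_k)$ is independent of $\mathbf x_j$, and $\mathrm Ef_k\le2$.

On $\mathcal E_{n,j}$, the vector $\mathbf w$ is within $K\sqrt{2p/n}$ of the vector in the definition of that event. The function $N_M^{1/2}$ is $M^{-1/2}$-Lipschitz, so

$$N_M(\mathbf w)^{1/2}\ge L^{1/2}-K\sqrt{2p/(nM)}.$$

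Set $u_k=w_k/(M+w_k^2)$. Given $\mathbf x_j$, Markov's inequality shows that $\sum u_k^2f_k\le M|\mathbf u|^2$ with probability at least $1-2/M$. In that case

$$\sum_ku_k^2(f_k+w_k^2)\le N_M(\mathbf w)=\mathbf u'\mathbf w.$$

By (1), the correlation matrix then has norm at least $N_M(\mathbf w)$. This proves the first inequality.

Let $S=\sum_jI(\mathcal A_n\cap\mathcal E_{n,j})$. Then $\mathrm ES\ge(1-2/M)\nu$. Since the $\mathcal E_{n,j}$ are independent, $\mathrm ES^2\le\nu+\nu^2$. The second inequality follows from $\mathrm P(S>0)\ge(\mathrm ES)^2/\mathrm ES^2$. □

### 5.2. Proof of Theorem 3.1

We replace the small entries by Gaussian ones, identify the sample variances, and then absorb the large entries into the population matrix.

*5.2.1. Gaussian replacement.* Let $\mathbf C$ and $\mathbf A$ be nonrandom, of sizes $m\times p$ and $m\times n$, with $m\le p$ and $\|\mathbf C\|\le K$. Apply Lemma 5.1 to the self-adjoint dilation of $\mathbf C\mathbf W+\mathbf A$, with one summand for each entry of $\mathbf W$. The parameters satisfy

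$$\sigma^2\le K^2\max\{1,p/n\},\qquad\sigma_*\le2Kn^{-1/2},\qquad L\le3K\log^{-3}n.$$

Take $t=4\log n$. For each $\varepsilon>0$ and all large $n$, uniformly in $\mathbf C$ and $\mathbf A$, we get

$$\mathrm P\big(\big|\|\mathbf C\mathbf W+\mathbf A\|-\|\mathbf C\mathbf Z+\mathbf A\|\big|>\varepsilon\big)\le n^{-2}.\tag{4}$$

In particular $\|\mathbf W\|=O_p(1)$, and Lemma 5.3(3) gives

$$\|n^{-1/2}\mathbf X-\mathbf W-\mathbf B\|=o_p(1).\tag{5}$$

*5.2.2. The sample variances.* Condition on $\mathbf B$, and apply (4) with $\mathbf C=\mathbf g_k'$ and $\mathbf A=\mathbf g_k'\mathbf B$ for each $k$. The variable $|(\mathbf Z+\mathbf B)'\mathbf g_k|$ has conditional second moment $\tilde d_k$. It is an $n^{-1/2}$-Lipschitz function of standard Gaussian variables. Gaussian concentration, a union bound over $k$ and (5) therefore give

$$\max_k\big|d_k^{1/2}-\tilde d_k^{1/2}\big|=o_p(1).$$

As $\tilde d_k\ge1$, it follows that $\|\mathbf D^{-1/2}\widetilde{\mathbf D}^{1/2}-\mathbf I\|=o_p(1)$. Now put $\mathbf C=\widetilde{\mathbf D}^{-1/2}\mathbf G$, so that $\|\mathbf C\|\le K$. By (5), and by (4) with $\mathbf A=\mathbf C\mathbf B$,

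$$\|\widehat{\mathbf R}\|^{1/2}=(1+o_p(1))\,\|\mathbf C(\mathbf Z+\mathbf B)\|+o_p(1).\tag{6}$$

*5.2.3. Absorbing the large entries.* We have $\widetilde{\mathbf R}=\mathbf C(\mathbf I+\mathbf B\mathbf B')\mathbf C'$. This differs from $\mathbf C\mathbf C'$ by a matrix of rank $o_p(n)$. Moreover, by Lemma 5.3(2),

$$\|\mathbf C\mathbf C'-\mathbf R\|_F^2\le4K^4\|\mathbf I-\widetilde{\mathbf D}^{-1/2}\|_F^2\le4K^4\operatorname{tr}(\widetilde{\mathbf D}-\mathbf I)=o_p(n).$$

Thus $F^{\widetilde{\mathbf R}}\to H$ in probability. By passing to subsequences and conditioning, we may treat $\mathbf B$ as nonrandom, with $r=\operatorname{rank}\mathbf B=o(n)$ and $F^{\widetilde{\mathbf R}}\to H$.

Write $\mathbf B=\mathbf B_0\mathbf V$, where $\mathbf V$ is $r\times n$ with orthonormal rows. Let $\mathbf Z_1$ be a further independent $r\times n$ matrix of independent $N(0,1/n)$ variables. Put $\mathbf V_1=(\mathbf Z_1\mathbf Z_1')^{-1/2}\mathbf Z_1$, which also has orthonormal rows. The law of $\mathbf Z$ is invariant under right rotations, so

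$$\|\mathbf C(\mathbf Z+\mathbf B)\|\overset d=\|\mathbf C(\mathbf Z+\mathbf B_0\mathbf V_1)\|.$$

Since $r=o(n)$, we have $\|\mathbf V_1-\mathbf Z_1\|=o_p(1)$. Also $\|\mathbf C\mathbf B_0\|^2\le\|\widetilde{\mathbf R}\|$. Replacing $\mathbf V_1$ by $\mathbf Z_1$ thus changes the right side by $o_p(\|\widetilde{\mathbf R}\|^{1/2})$.

The columns of $\mathbf C(\mathbf Z+\mathbf B_0\mathbf Z_1)$ are independent $N(0,\widetilde{\mathbf R}/n)$ vectors. By Lemma 5.4, its squared norm is $(1+o_p(1))\Psi(\|\widetilde{\mathbf R}\|)$. Since $\Psi(\|\widetilde{\mathbf R}\|)\ge\|\widetilde{\mathbf R}\|\ge1$, the theorem follows from (6). □

### 5.3. Proof of Theorem 3.2

Since $\omega_r(\mathbf Ge_l)\le K$, condition (C1) gives

$$\mu_{n,r}(t)\le p\bar F(t\sqrt n/K)\to0.\tag{7}$$

*5.3.1. The upper bound.* Fix $t>0$. Let $r_{lj}$ be the largest $r$ with $|x_{lj}|\,\omega_r(\mathbf Ge_l)>t\sqrt n$, and set $r_{lj}=0$ if there is none.

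Suppose that $\sum_lr_{lj}\ge q+1$. Then there are distinct $l_1,\dots,l_m$ and positive integers $r_i\le r_{l_ij}$ with sum $q+1$. The integer $q+1$ has $2^q$ compositions. By independence, the probability that this happens for some $j$ is at most $2^q\Lambda_{n,q+1}(t)$, which tends to zero.

Each vector $b_{lj}\mathbf Ge_l$ is within $t$ of a vector with at most $r_{lj}$ nonzero coordinates. By Lemma 5.3(1), it follows that $\max_j\omega_{q+1}(\mathbf v_j)\le m_0t$ with probability tending to one. As $t$ is arbitrary, Lemma 5.5 and Theorem 3.1 prove part (1).

*5.3.2. The lower bounds.* Fix $\varepsilon\in(0,1/2)$ and $M>2$, and take $L=q-\varepsilon$ in Lemma 5.6. Choose $t>q^2$ so large that

$$t^2>3K^2\rho,\qquad\frac{t^2}{M+t}\ge q,\qquad\frac{q(\sqrt t-q)^2}{M+(\sqrt t-q)^2}\ge q-\varepsilon.$$

We claim that, along any subsequence on which $\Lambda=\Lambda_{n,q}(t)$ stays bounded away from zero,

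$$\nu\ge\Lambda/(2^{q+2}q!)\quad\text{for large }n.\tag{8}$$

Let $\mathfrak m$ be the product of counting measure on $\{1,\dots,p\}$ and the law of $\xi$. Associate with a pair $(l,x)$ the vector $\mathbf z=n^{-1/2}x\mathbf Ge_l$. The set $\Omega_r$ of pairs with $\omega_r(\mathbf z)>t$ has measure $\mu_{n,r}(t)$. For large $n$, its members satisfy $x^2>2p$.

Call an $m$-tuple of pairs *successful* if the $l_i$ are distinct, every $x_i^2$ exceeds $2p$, and $N_M(\sum\mathbf z_i)\ge q-\varepsilon$. The entries of $\mathbf x_1$ outside any fixed index set have squared norm at most $2p$ with probability at least $1/2$. Summing over the possible sets $I_1$ of size $m$ gives

$$\mathrm P(\mathcal E_{n,1})\ge\frac1{2\,m!}\,\mathfrak m^{\otimes m}(\text{successful }m\text{-tuples}).$$

Call a pair in $\Omega_r$ *peaked* if $\mathbf z$ has at least $r$ coordinates of modulus at least $\sqrt t$. Any other pair in $\Omega_r$ is successful by itself, because then

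$$N_M(\mathbf z)\ge\omega_r(\mathbf z)^2/(M+t)\ge q.$$

Choose $r_1,\dots,r_m$ attaining the maximum in $\Lambda$. By (7), each $\mu_{n,r_i}(t)$ is at least $\Lambda/n$ for large $n$. If the pairs that are not peaked carry at least half the measure of some $\Omega_{r_i}$, then $\nu\ge\Lambda/4$, and (8) holds.

Otherwise, consider the tuples whose $i$th pair is a peaked member of $\Omega_{r_i}$ for every $i$. Their measure is at least $2^{-m}\Lambda/n$. Let $P_i$ be the set of positions of the $r_i$ coordinates of $\mathbf Ge_{l_i}$ of largest modulus, with ties broken by index. Discard a tuple if, for some $i\ne i'$, the vector $\mathbf z_{i'}$ exceeds one in modulus somewhere on $P_i$.

For each fixed coordinate $k$, the unit length of $\mathbf g_k$ gives

$$\mathfrak m(|z_k|>1)\le\sum_l\frac{g_{kl}^2}n\,\mathrm E\big[\xi^2I(|\xi|>\sqrt n)\big]=o(1/n),$$

uniformly in $k$. The peaked part of each $\Omega_{r_{i'}}$ has measure at least $\Lambda/(2n)$. Integrating first over the $i'$th pair, we see that only a proportion $o(1)$ of the tuples is discarded.

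In a remaining tuple the sets $P_i$ are disjoint, and hence the $l_i$ are distinct. On the $q$ coordinates of $\bigcup P_i$, the vector $\sum\mathbf z_i$ has modulus at least $\sqrt t-q$. The tuple is therefore successful, and (8) follows.

For large $M$, Lemma 5.6 now gives

$$\mathrm P(\|\widehat{\mathbf R}\|\ge q-2\varepsilon)\ge(1-2/M)^2\,\nu/(1+\nu).$$

Since $M$ can be arbitrarily large and $\varepsilon$ arbitrarily small, this proves the last assertion of the theorem. Under (M), the same bound holds for $\widetilde{\mathbf R}$. Theorem 3.1 and the continuity of $\Psi$ then give parts (2) and (3). □

### 5.4. Proof of Theorem 3.3

Since $H$ has mean one, $\int t^2(x-t)^{-2}dH(t)\le h(x-h)^{-2}$. Therefore

$$\ell_c\le h+\sqrt{\rho h},\tag{9}$$

which gives the stated bounds on $k$.

We next show that $(W_r)$ always holds for $r=\lceil h\rceil$. If it fails, then along a subsequence there are $\eta_n\to0$ such that fewer than $\eta_np$ columns have $\omega_r\ge\eta_n$. Let $\mathbf G_0$ keep the $r-1$ entries of largest modulus in each column. By (2), $\|\mathbf G_0\|^2\le r-1$.

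The difference $\mathbf G-\mathbf G_0$ is the sum of a matrix of rank at most $\eta_np$ and a matrix of squared Frobenius norm at most $\eta_n^2p$. By Weyl's inequalities, $\mathbf G$ has at most $2\eta_np$ singular values above $\sqrt{r-1}+\sqrt{\eta_n}$. This gives $h\le r-1$, a contradiction.

The necessity statement now follows from this claim:

$$\textit{if }(W_r)\textit{ holds and }kr>\ell_c,\textit{ then the edge property implies }(T_k).\tag{10}$$

To prove it, note that $(W_r)$ gives, for every $k$ and large $n$,

$$\Lambda_{n,kr}(t)\ge n\big(\eta p\bar F(t\sqrt n/\eta)\big)^k.\tag{11}$$

Suppose that $t_i^{2+2/k}\bar F(t_i)\ge c>0$ for some $t_i\to\infty$. Taking $n_i=\lfloor(\eta t_i/t)^2\rfloor$ in (11) shows that $\limsup_n\Lambda_{n,kr}(t)>0$ for every $t$.

If (M) holds, Theorem 3.2(2) rules out the edge property, because $\Psi(kr)>\lambda_+$. If (M) fails, then $(T_{k'})$ fails for every $k'$. Choose $k'$ with $k'r>\lambda_+$, repeat the argument with $k'$, and use the last assertion of Theorem 3.2. This proves (10).

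Finally, $(T_1)$ implies (M). By (7), it also implies $\Lambda_{n,q}(t)\to0$ for all $q$ and $t$. Theorem 3.2(1) with $q=1$ gives $\lambda_{\max}(\widehat{\mathbf R})\le\lambda_++o_p(1)$. The matching lower bound holds whenever (M) does, by Theorem 3.1 and $\Psi\ge\lambda_+$. □

### 5.5. Proof of Theorem 3.4

Put $q=\lfloor\ell_c\rfloor+1$. By (D) and $\omega_r(\mathbf Ge_l)\le K$, the quantities $\Lambda_{n,q}(t)$ and $\Lambda_{n,q}(1)$ are within constant factors of each other for each fixed $t$ and large $n$.

Assume the edge property. Then (M) holds by Theorem 3.3. Since $\Psi(q)>\lambda_+$, Theorem 3.2(2) forces $\Lambda_{n,q}(1)\to0$. Let $\mathbf u$ be a leading unit eigenvector of $\mathbf R$. Lemma 5.3(2) gives $\mathbf u'\widetilde{\mathbf D}\mathbf u=1+o_p(1)$, so $\|\widetilde{\mathbf R}\|\ge\|\mathbf R\|-o_p(1)$ by (1). Theorem 3.1 then forces $\limsup\|\mathbf R_n\|\le\ell_c$.

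Conversely, assume the two conditions. Condition $(W_1)$ holds because $(W_{\lceil h\rceil})$ does. Thus (11) with $r=1$ and $k=q$ gives $(T_q)$, and hence (M). Theorem 3.2(1), applied at the level $q-1\le\ell_c$, gives the upper bound $\lambda_+$. Theorem 3.1 gives the lower bound. □

### 5.6. Proof of Theorem 3.5

For necessity in part (1), apply (10) with $r=s$ if $s<\infty$. If $s=\infty$, apply it with $k=1$ and any $r>\ell_c$.

For sufficiency, put $q=\lfloor\ell_c\rfloor$. Since $\mu_{n,r}=0$ for $r>s$, every nonzero product in $\Lambda_{n,q+1}(t)$ has at least $k$ factors. By (7) and $(T_k)$, each factor is $o(n^{-1/k})$. Hence $\Lambda_{n,q+1}(t)\to0$, and Theorems 3.2(1) and 3.1 give the edge property.

For part (2), the same count gives $\Lambda_{n,ms+1}(t)\to0$, while (11) gives $\Lambda_{n,ms}(t)\to\infty$. Also $\|\mathbf R\|\le s$ by (2). The conclusion follows from parts (1) and (3) of Theorem 3.2.

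For part (3), fix $q$ and $M$, and choose $\varepsilon$, $L$ and $t$ as in Section 5.3.2. Every pair in $\Omega_q$ is successful by itself, so for large $n$

$$\mathrm P(\mathcal E_{n,n})\ge\tfrac12\mu_{n,q}(t)\ge\tfrac12\eta p\bar F(t\sqrt n/\eta).$$

These probabilities have infinite sum because $\mathrm E\xi^4=\infty$. The events $\mathcal E_{n,n}$ depend on different columns of the array, so they are independent.

Apply the second moment argument of Lemma 5.6 to $\sum_{n=n_1}^{n_2}I(\mathcal A_n\cap\mathcal E_{n,n})$, using the first inequality in (3). Letting $n_2\to\infty$ and then $n_1\to\infty$ gives

$$\mathrm P(\mathcal A_n\text{ infinitely often})\ge(1-2/M)^2.$$

Now let $q\to\infty$, and then $M\to\infty$. □

### 5.7. Proof of Theorem 4.1

For $2\le l\le p-r+1$, we have $\omega_r(\mathbf Ge_l)\ge\sqrt{1-\phi^2}\,|\phi|^{r-1}$. The width is therefore infinite, and the first assertion follows from Theorem 3.5(1).

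For the second assertion, put $\gamma=\log(1/|\phi|)$ and $y_0=2/\alpha-1/2$. Condition (M) holds because $\alpha>2$.

*Upper bound.* Fix $y>y_0$, and choose $a\in(2,\alpha)$ with $y>2/a-1/2$. Let $\Pi_j=\prod_l\max\{1,|b_{lj}|\}$. By independence,

$$\mathrm E(\Pi_j^a-1)\le(1+n^{-a/2}\mathrm E|\xi|^a)^p-1=O(n^{1-a/2}).$$

Hence $\mathrm P(\max_j\Pi_j>n^y)=O(n^{2-a/2-ay})\to0$.

For each nonzero $b_{lj}$, keep the

$$\big\lceil\gamma^{-1}(\log\max\{1,|b_{lj}|\}+\log\log n)\big\rceil$$

largest coordinates of $b_{lj}\mathbf Ge_l$. The remainder has norm $O(1/\log n)$. By Lemma 5.3(1), with probability tending to one, every $\mathbf v_j$ is then within $O(1/\log n)$ of a vector with at most $\gamma^{-1}y\log n+O(\log\log n)$ nonzero coordinates. Lemma 5.5 and Theorem 3.1 give

$$\lambda_{\max}(\widehat{\mathbf R})\le(y/\gamma+o_p(1))\log n.$$

*Lower bound.* Fix $0<y<y_0$ and $M>2$. Let $2\le l\le p/2$ and $|x|>n^{1/2+y}$. The vector $n^{-1/2}x\mathbf Ge_l$ has at least $(y/\gamma-o(1))\log n$ coordinates of modulus above $\log n$. Its value under $N_M$ is therefore at least a nonrandom level $L=(y/\gamma-o(1))\log n$. For this level,

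$$\nu\ge\tfrac12n(\lfloor p/2\rfloor-1)\bar F(n^{1/2+y})=n^{2-\alpha(1/2+y)+o(1)}\to\infty.$$

Lemma 5.6, with $M$ arbitrarily large, gives $\lambda_{\max}(\widehat{\mathbf R})\ge(y/\gamma-o_p(1))\log n$. Letting $y\to y_0$ in both bounds completes the proof. □

## Appendix: Truncation and centralization in Lemma 5.3

Let $\xi_b=\xi I(|\xi|>\tau)$. Under (M), for large $n$,

$$\max\{p,n\}\bar F(\tau)\le n^{-\delta/3},\qquad\mathrm E\xi_b^2=O(\tau^{-\delta}),\qquad p(\mathrm E\xi_b)^2\le p\bar F(\tau)\,\mathrm E\xi_b^2\le\mathrm E\xi_b^2.$$

A given row or column of $\mathbf B$ has more than $m_0$ nonzero entries with probability at most $n^{-(m_0+1)\delta/3}=o(1/n)$. The expected total number of nonzero entries is $o(n)$. This proves part (1). Part (2) follows from

$$\|\mathrm E\,\mathbf G\mathbf B\mathbf B'\mathbf G'\|\le K^2\big(\mathrm E\xi_b^2+p(\mathrm E\xi_b)^2\big)=O(\tau^{-\delta}).$$

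For part (3) we resample the large entries, a device used by Aggarwal (2019), Han (2025) and Li et al. (2026). Let $\xi^\circ$ have the law of $\xi$ given $|\xi|\le\tau$. Form $\mathbf X^\circ$ by replacing each entry of modulus above $\tau$ with a fresh copy of $\xi^\circ$. Given $\mathbf B$, the entries of $\mathbf X^\circ$ are independent copies of $\xi^\circ$, so $\mathbf X^\circ$ is independent of $\mathbf B$.

Put $a_n^2=\operatorname{Var}\xi^\circ$, which tends to one, and

$$\mathbf W=(\mathbf X^\circ-\mathrm E\mathbf X^\circ)/(a_n\sqrt n).$$

This matrix has the required properties for large $n$. The error is $\boldsymbol\Delta=n^{-1/2}(\mathrm E\mathbf X^\circ-\mathbf X^\bullet)$, where $\mathbf X^\bullet$ is the restriction of $\mathbf X^\circ$ to the resampled positions. Since $\mathrm E\xi=0$,

$$n^{-1/2}\|\mathrm E\mathbf X^\circ\|=\sqrt p\,|\mathrm E\xi_b|/(1-\bar F(\tau))\to0.$$

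On the event in part (1), every absolute row sum and column sum of $\mathbf X^\bullet$ is at most $m_0\tau$. Hence $n^{-1/2}\|\mathbf X^\bullet\|\le m_0\log^{-3}n\to0$. □
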